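\documentclass[10pt,leqno]{siamltex}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{example}[theorem]{Example}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Density of the ranges of $A_{T,S}^{(2)}$ on a non--Hilbertian Banach space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\pagestyle{myheadings}
\markboth{}{Density of the ranges of $A_{T,S}^{(2)}$}
\maketitle

\begin{abstract}
The closed subspaces $T$ for which some $A_{T,S}^{(2)}$ exists form an open set in the gap topology.
We ask whether this set can be dense outside Hilbert spaces. We construct a separable reflexive complex
Banach space, not isomorphic to a Hilbert space, in which every closed subspace lies within gap $\eps$ of
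the range of an idempotent of norm at most $1/\eps+7$, for every $0<\eps<1$. This bound is optimal up to the
additive constant. Consequently, the ranges of the outer inverses of an operator $A$ defined on this space
are dense if and only if $A$ is left invertible.
\end{abstract}

\section{Introduction}

The gap between subspaces is a standard tool in the perturbation theory of generalized inverses. Berkson
\cite{Be} showed that complemented subspaces are stable under small gaps. Du and Xue \cite{DX} used a
quantitative form of this fact to estimate the outer inverse with prescribed range and kernel on Banach spaces.
Their analysis was continued on Hilbert spaces in \cite{DX2} and in Banach algebras in \cite{CX}, and
continuity and differentiability were treated in \cite{Bo}.

Let $X,\,Y$ be complex Banach spaces and $A\in B(X,Y)$. We write $R(\cdot)$ and $N(\cdot)$ for range and
kernel. For closed subspaces $T\subset X$ and $S\subset Y$, the symbol $A_{T,S}^{(2)}$ stands for the solution
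$G\in B(Y,X)$, if there is one, of
\begin{equation}\label{1eqa}
GAG=G,\quad R(G)=T,\quad N(G)=S.
\end{equation}
In this case $GA$ is an idempotent onto $T$. By \cite[Lemma 3.1]{DX}, the subspaces $T$ that occur in
(\ref{1eqa}) form an open set for the gap $\hat\delta$.

The perturbation results above start from a pair $T,\,S$ for which (\ref{1eqa}) is solvable. Here we ask whether
an {\em arbitrary} $T$ can be moved slightly so that it becomes the range of an outer inverse, and how large that
inverse has to be. For $A=I$ the question is whether the complemented subspaces are dense. They are not dense in
$L_1[0,1]$ or $C[0,1]$ (Example \ref{2E}). Moreover, if all closed subspaces of $X$ are complemented, then $X$ is
isomorphic to a Hilbert space, by the theorem of Lindenstrauss and Tzafriri \cite{LT}. One might therefore
expect density to characterize Hilbert spaces too. We have not found this question in the literature. Our main
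result answers it:

There is a separable reflexive complex Banach space $\X$, not isomorphic to a Hilbert space, such that for each
closed subspace $T\subset\X$ and each $0<\eps<1$ some idempotent $P\in B(\X,\X)$ satisfies
$$
\hat\delta(T,R(P))\leq\eps,\qquad \|P\|\leq\frac1\eps+7.
$$
Hence, if $A\in B(\X,Y)$ has a left inverse $B$, there are $T'$ and $S'$ such that $A_{T',S'}^{(2)}$ exists and
$$
\hat\delta(T,T')\leq\eps,\qquad \|A_{T',S'}^{(2)}\|\leq\Big(\frac1\eps+7\Big)\|B\|.
$$
A dual statement holds for the kernel when $A\in B(Y,\X)$ is right invertible. Only one of the two subspaces is
prescribed at a time. Left invertibility is necessary for density. The bound on $\|P\|$ is nearly exact: with
$\|P\|<1/\eps-1$ in its place, the first assertion holds only in spaces isomorphic to a Hilbert space.

The closest earlier result is due to Johnson and Szankowski \cite{JS}. They found a non--Hilbertian space each of
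whose subspaces is {\em isomorphic} to a complemented subspace. This does not say where the complemented copy
lies. Gurarii and Markus observed (see \cite[5.4]{O}) that $T\oplus\{0\}\subset X\oplus Z$ is a gap limit of
complemented graphs if $Z$ contains a complemented copy of $T$. That argument needs the extra summand $Z$. Our
main task is to find such a summand inside $\X$ itself, either for $T$ or, dually, for its annihilator $T^\perp$.

We use the approximation theorem of \cite{JS}, and we share with that paper the idea of a universal
$\ell_2$--sum of finite--dimensional spaces. Our summands are random spaces saturated with copies of a given space,
in the spirit of Szarek and Tomczak-Jaegermann \cite{ST}, and their norms resemble those of Rosenthal \cite{R}.
The saturation in \cite{ST} concerns large subspaces or quotients of one finite--dimensional space. Here $T$ may
meet every summand trivially, so we express saturation by a norm inequality that holds on the whole sum.
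The passage to the leading term $1/\eps$ adapts the non--distortion argument of James \cite{J}.

\section{Preliminaries}
\setcounter{equation}{0}

All spaces are complex and all subspaces are closed. For subspaces $T,\,T'$ of a Banach space put
$$
\delta(T,T')=\sup\{\dist(x,T')\,\vert\,x\in T,\ \|x\|\leq1\},\quad
\hat\delta(T,T')=\max\{\delta(T,T'),\delta(T',T)\}.
$$
Let $d(Z,Z')$ be the Banach--Mazur distance and $d(Z)$ the distance from $Z$ to a Hilbert space. Let $d_m(Z)$ be the
supremum of $d(G)$ over the subspaces $G\subset Z$ with $\dim G\leq m$. Put
$$
H_l(Z)=\sup\big\{\|a\otimes I_Z\|_{\ell_2^l(Z)\to\ell_2^l(Z)}\,\big\vert\,\|a\|_{\ell_2^l\to\ell_2^l}\leq1\big\}.
$$
Then $H_l(Z^*)=H_l(Z)$. We say that $Z$ {\em factors through $Z'$ with constant $c$} if $I_Z=J'J$, where
$J\in B(Z,Z')$, $J'\in B(Z',Z)$ and $\|J\|\|J'\|\leq c$. The Euclidean norm on $\C^n$ is $|\cdot|$, and
$\|\cdot\|_{\HS}$ is the Hilbert--Schmidt norm. The following known facts will be used.

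\begin{proposition}\label{2P1}
\begin{enumerate}
\item[$(1)$] {\rm\cite[Theorem IV.2.9]{K}} $\hat\delta(T,T')=\hat\delta(T^\perp,T'^\perp)$.
\item[$(2)$] {\rm\cite[Lemma 2.3]{DX}} If $P$ is an idempotent and $\hat\delta(T,R(P))<1/(1+\|P\|)$, then $T$ is
complemented.
\item[$(3)$] {\rm\cite{JS}} There is a nondecreasing sequence $1<\omega_m\to\infty$ such that every Banach space
$Z$ with $d_m(Z)\leq\omega_m$ for all $m$ has the approximation property.
\item[$(4)$] {\rm\cite[Theorem 1.e.15]{LTb}} On a separable reflexive space with the approximation property, the
identity is the strong limit of a sequence of finite rank contractions.
\item[$(5)$] {\rm\cite[Chapter 2]{P}} $d(G)=\sup_lH_l(G)$ for every finite--dimensional $G$.
\item[$(6)$] {\rm\cite[Theorem 5.17]{Me}} Let $\varphi$ be a real function of $M$ independent Haar unitaries of
order $n$, which is $\lambda$--Lipschitz for the $\ell_2$--sum of the Hilbert--Schmidt metrics. Then
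$\mathbb{P}(\varphi\geq\Ex\varphi+t)\leq\exp(-(n-2)t^2/24\lambda^2)$ for $t>0$.
\end{enumerate}
\end{proposition}

\begin{example}\label{2E}\rm
Let $Z$ be $L_1[0,1]$ or $C[0,1]$, let $T\subset Z$ be isometric to $\ell_2$, and let
$\hat\delta(T,T')=a<1/3$. Then $\dim T'=\infty$. If $x_1,\dots,x_4$ are unit vectors in $T'$, approximation from $T$
shows that the average of $\|\pm x_1\pm\cdots\pm x_4\|$ is at most $2(1+a)+4a<4$. By James's theorem \cite{J}, a
copy of $\ell_1$ or $c_0$ would contain unit vectors for which this average is arbitrarily close to $4$. Each
infinite--dimensional complemented subspace of $Z$ contains $\ell_1$ or $c_0$ \cite[Chapter 5]{AK}. So $T'$ is
not complemented.
\end{example}

A {\em test of length $m$} is given by a finite--dimensional space $G$ and finitely many functionals
$a_{\alpha i}\in G^*$, $1\leq i\leq m$. Its value $\Psi(Z)$ on a Banach space $Z$ is the least constant such that
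$$
\sum_\alpha\Big\|\sum_{i=1}^ma_{\alpha i}\otimes z_i\Big\|_{B(G,Z)}^2\leq\Psi(Z)^2\sum_{i=1}^m\|z_i\|^2,
\qquad z_1,\dots,z_m\in Z.
$$
For instance, $H_l$ is a supremum of tests of length $l$ with $G=\C$.

\begin{lemma}\label{2L1}
Let $\Psi$ be a test of length $m$. Then
\begin{enumerate}
\item[$(1)$] $\Psi$ does not increase on passing to subspaces or quotients, and $\Psi(Z')\leq d(Z,Z')\Psi(Z)$.
\item[$(2)$] $\Psi\big((\sum Z_j)_2\big)=\sup_j\Psi(Z_j)$.
\item[$(3)$] $\Psi(\ell_q^N(Z))\leq m^{|q-2|/2}\Psi(Z)$ for all $N$ and $1\leq q<\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) For a quotient, lift the vectors $z_i$. The other assertions are immediate.

(2) An operator $\Theta=(\Theta_j)$ into the sum satisfies $\|\Theta\|^2\leq\sum_j\|\Theta_j\|^2$.

(3) We use a standard change of density. Let $V\subset\ell_q^N(Z)$ have an Auerbach basis $z_1,\dots,z_{m'}$ with
$m'\leq m$. Consider the probability $\mu(j)=\frac1{m'}\sum_i\|z_i(j)\|^q$. For $z\in V$ put
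$\tilde z(j)=\mu(j)^{-1/q}z(j)$ on the support of $\mu$. Then $\|\tilde z\|_{L_q(\mu;Z)}=\|z\|$ and
$\|\tilde z\|_\infty\leq m\|z\|$. By H\"older's inequality, $z\mapsto\tilde z$ embeds $V$ in $L_2(\mu;Z)$ with
distortion at most $m^{|q-2|/2}$. Now apply (1) and (2).
\end{proof}

\begin{lemma}\label{2L2}
There is a nondecreasing sequence $1<\sigma_l\to\infty$ such that, if $H_l(Z)\leq\sigma_l$ for all $l$, then all
subspaces of $Z$ and of $Z^*$ have the approximation property.
\end{lemma}
\begin{proof}
By Proposition \ref{2P1} (5) and Dini's theorem on the Banach--Mazur compacta, there are
$0=l(0)<l(1)<\cdots$ with $d(G)\leq\omega_m^{1/2}H_{l(m)}(G)$ whenever $\dim G\leq m$. Put
$\sigma_l=\omega_m^{1/2}$ for $l(m-1)<l\leq l(m)$. Then $d_m(Z)\leq\omega_m$ and $d_m(Z^*)\leq\omega_m$, so
Proposition \ref{2P1} (3) applies.
\end{proof}

The next lemma belongs to the circle of ideas in \cite{JZ, KW, JS}. We prove it because we need the constant
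$1+\eta$. The weak compactness argument in the proof is Kalton's \cite{Ka}.

\begin{lemma}\label{2L3}
Let $X=(\sum F_\nu)_2$ with all $F_\nu$ finite--dimensional, and let $T\subset X$ have the approximation property.
For every $\eta>0$ there are finite--dimensional subspaces $G_i\subset T$ such that $T$ factors through
$(\sum G_i)_2$ with constant $1+\eta$.
\end{lemma}
\begin{proof}
Let $P_j$ be the projection onto $\sum_{\nu\leq j}F_\nu$, and let $R_j$ be finite rank contractions on $T$ tending
strongly to $I$. Regard the operators $R_j-P_j|_T$ as continuous functions on the product of the weakly compact unit
balls of $T$ and $X^*$. They are uniformly bounded and tend to $0$ pointwise, hence weakly. By Mazur's theorem there
are convex combinations $\bar R_i$, $\bar P_i$, with the same coefficients and over successive intervals of indices,
such that $\|\bar R_i-\bar P_i|_T\|$ tends to $0$ as fast as we please.

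Put $B_i=\bar R_i-\bar R_{i-1}$ and $\Delta_i=\bar P_i-\bar P_{i-1}$, where $\bar R_0=0$ and $\bar P_0=0$.
Each $\Delta_i$ acts on each $F_\nu$ as a nonnegative scalar, and $\sum_i\Delta_i=I$. So the operators
$\phi_i=\Delta_i^{1/2}$ satisfy
$$
\sum_i\|\phi_ix\|^2=\|x\|^2,\qquad \Big\|\sum_i\phi_ix_i\Big\|^2\leq\sum_i\|x_i\|^2.
$$
Choose, before the convex combinations, polynomials $p_i$ with $p_i(0)=0$ and
$|p_i(t)-\sqrt t|\leq2^{-i-1}\eta$ on $[0,1]$. Since
$B_i^j-\Delta_i^j|_T=\sum_{a<j}\Delta_i^a(B_i-\Delta_i|_T)B_i^{j-1-a}$, we may arrange that the finite rank operators
$S_i=p_i(B_i)$ satisfy $\sum_i\|S_i-\phi_i|_T\|\leq\eta$.

Let $G_i=S_iT$, $Jx=(S_ix)_i$ and $J'(g_i)=\sum_iS_ig_i$. Then $\|J\|,\,\|J'\|\leq1+\eta$ and
$\|J'J-I\|\leq\eta(2+\eta)$. Replacing $J$ by $J(J'J)^{-1}$ and letting $\eta$ be small proves the lemma.
\end{proof}

Our last tool says that a matrix of trace zero cannot have a large sparse part in many pairs of random bases.

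\begin{lemma}\label{2L4}
For each integer $M\geq2$ there is $\gamma\in(0,1)$ with the following property. Fix an integer $\Lambda\geq1$ and let
$U_1,\dots,U_M$ be independent Haar unitaries of order $n$. With probability tending to $1$ as $n\to\infty$,
\begin{equation}\label{2eqa}
\sum_{s,t=1}^M\ \sum_{(i,j)\in\Sigma_{st}}|(U_s\Theta U_t^*)_{ij}|^2\leq16\|\Theta\|_{\HS}^2
\end{equation}
holds for all matrices $\Theta$ of trace zero and all sets $\Sigma_{st}\subset\{1,\dots,n\}^2$ which have at most
$\Lambda$ points in each column and at most $\gamma n$ points in each row.
\end{lemma}
\begin{proof}
For a Haar unitary $U$ and unit vectors $x,\,y$ we have
\begin{equation}\label{2eqb}
\mathbb{P}(|y^*Ux|>t)=(1-t^2)^{n-1},\qquad 0<t<1.
\end{equation}
Put $a=\lfloor\gamma n\rfloor$. Using $1/4$--nets in the sphere of $\C^a$, we see that $U$ has an $a\times a$ submatrix
of norm greater than $M^{-2}$ with probability at most $\binom na^29^{4a}(1-M^{-4}/4)^{n-1}$. Fix $\gamma$ so small
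that this tends to $0$. We may then assume that
\begin{equation}\label{2eqc}
\text{all $a\times a$ submatrices of $U_sU_t^*$, $s\neq t$, have norm at most $M^{-2}$.}
\end{equation}

Let $\Pi$ be the orthogonal projection onto the matrices of trace zero. For a family of matrices $c=(c_{st})$ put
$$
\|c\|^2=\sum_{s,t}\|c_{st}\|_{\HS}^2,\qquad \varphi(c)=\Big\|\Pi\sum_{s,t}U_s^*c_{st}U_t\Big\|_{\HS}.
$$
Let $\mathcal C$ consist of those $c$ with $\|c\|\leq1$ for which each $c_{st}$ has at most $\Lambda$ nonzero entries
in each column and has all its rows of length at most $n^{-1/4}$.

Fix $c\in\mathcal C$. The Cauchy--Schwarz inequality in each column gives the operator norm bound
$\|c_{st}\|\leq\Lambda^{1/2}n^{-1/4}$. So $\varphi(c)$ is a $2M^2\Lambda^{1/2}n^{-1/4}$--Lipschitz function of the
unitaries. The random matrices $\Pi(U_s^*c_{st}U_t)$ are pairwise orthogonal in mean. For two pairs $(s,s)$ and
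$(s',s')$, this holds because the matrices are independent and have mean zero. For any other two distinct pairs, it
follows on multiplying the unitaries by independent random phases. Hence $\Ex\varphi(c)\leq1$. By Proposition
\ref{2P1} (6),
$$
\mathbb{P}(\varphi(c)>3/2)\leq\exp(-k_1n^{3/2})
$$
for large $n$, where $k_1>0$ depends only on $M$ and $\Lambda$.

The set $\mathcal C$ lies in the union of at most $n^{\Lambda M^2n}$ unit balls of complex dimension $\Lambda M^2n$.
So it contains a $1/(2M)$--net with $\exp(O(n\log n))$ points. Also $|\varphi(c)-\varphi(c')|\leq M\|c-c'\|$.
Therefore, with probability tending to $1$, we have $\varphi\leq2$ on $\mathcal C$. Assume this too.

By duality, (\ref{2eqa}) follows if $\varphi(c)\leq4$ whenever $\|c\|\leq1$ and each $c_{st}$ is supported in
$\Sigma_{st}$. Write $c=c'+c''$, where $c''$ consists of the rows of length greater than $n^{-1/4}$. Then
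$c'\in\mathcal C$, and each $c''_{st}$ has at most $\sqrt n\leq a$ nonzero rows. For $(s,t)\neq(s',t')$, the
Hilbert--Schmidt inner product satisfies
$$
\big|\big(U_s^*c''_{st}U_t,\ U_{s'}^*c''_{s't'}U_{t'}\big)\big|\leq M^{-2}\|c''_{st}\|_{\HS}\|c''_{s't'}\|_{\HS}.
$$
Indeed, if $s\neq s'$, apply (\ref{2eqc}) to $U_{s'}U_s^*$ and the two sets of nonzero rows. If $s=s'$, apply it to
$U_tU_{t'}^*$ row by row, since each row has at most $a$ nonzero entries. Summing gives $\varphi(c'')^2\leq2$.
Thus $\varphi(c)\leq2+\sqrt2<4$.
\end{proof}

\section{Main results}
\setcounter{equation}{0}

We identify the dual of a space $(\C^n,\|\cdot\|)$ with $\C^n$ through $\langle x,y\rangle=\sum x_iy_i$. Let $\xi$ be
uniformly distributed on $\{\pm n^{-1/2}\}^n$. Let $L_2(Z)$ be the space of $Z$--valued functions of $\xi$, with
$\|y\|^2=\Ex\|y\|_Z^2$. For $y\in L_2(Z)$ define the operator $\hat y\colon\C^n\to Z$ by
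$$
\hat yx=n\,\Ex\big(\langle\xi,x\rangle y\big).
$$
If $y$ takes values in $\C^n$, put $\tau(y)=\Ex\langle\xi,y\rangle=n^{-1}\operatorname{tr}\hat y$. Note that
$\hat\xi=I$ and $\tau(\xi)=1$, and that $\widehat{wy}=w\hat y$ for each operator $w$. We have
$\Ex|\langle\xi,x\rangle|^2=|x|^2/n$ and $\Ex|\langle\xi,x\rangle|^4\leq3|x|^4/n^2$. Hence, for scalar $y$,
\begin{equation}\label{3eqa}
|\hat y|\leq\sqrt n\,\|y\|_{L_2},\qquad |\hat y|\leq3^{1/4}\sqrt n\,\|y\|_{L_{4/3}}.
\end{equation}

Let $E$ be a finite--dimensional space and let $u_\alpha\colon E\to\C^n$ be a finite family of operators. For
$\Theta\colon\C^n\to Z$, let $[\Theta]_Z^2$ be the average of $\|\Theta u_\alpha\|_{B(E,Z)}^2$ over $\alpha$. Then
$$
\Phi(Z)=\sup\{[\hat y]_Z\,\vert\,y\in L_2(Z),\ \|y\|\leq1\}
$$
is a test of length $2^n$. We call $F=(\C^n,\|\cdot\|_F)$ {\em $\eps$--saturated by $E$} if there are such a family
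and operators $v_\alpha\colon F\to E$, with $v_\alpha u_\alpha=I_E$, for which
\begin{gather}
\|\xi\|_{L_2(F)}\leq1+\eps,\quad\|u_\alpha\|_{B(E,F)}\leq1+\eps,\quad\|v_\alpha\|\leq1+\eps,\quad
\Phi(\C)\leq\eps,\label{3eqb}\\
[\hat y-\tau(y)I]_F\leq\eps\|y\|\quad\text{for all }y\in L_2(F).\label{3eqc}
\end{gather}

\begin{lemma}\label{3L1}
Let $E\neq\{0\}$ be finite--dimensional and let $0<\eps<1$. There is a constant $K$ such that, for every $m$, some
finite--dimensional space $F$ has the following properties.
\begin{enumerate}
\item[$(1)$] $F$ is $\eps$--saturated by $E$, and $F^*$ is $\eps$--saturated by $E^*$.
\item[$(2)$] $d(F)\leq K$.
\item[$(3)$] $\Psi(F)\leq(1+\eps)\Psi(E)$ and $\Psi(F^*)\leq(1+\eps)\Psi(E^*)$ for all tests $\Psi$ of length at most $m$.
\end{enumerate}
\end{lemma}
\begin{proof}
{\em Step 1: the space.} Use an Auerbach basis to identify $E$ with $\C^k$. Then
$\|e\|_\infty\leq\|e\|_E\leq\|e\|_1$, and the same holds for $E^*$. For $n=Nk$, write $\|\cdot\|_{q,E}$ for the norm of
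$\ell_q^N(E)$ on $\C^n$, so that
$$
k^{-1}\|x\|_q\leq\|x\|_{q,E}\leq k\|x\|_q.
$$
Put $\eta=\eps/5$. Choose $M$, then $\gamma$ from Lemma \ref{2L4}, and then $D$, in such a way that
\begin{equation}\label{3eqd}
\frac{17k^4}{M}\leq\frac{\eta^2}2,\qquad \frac{k^2+2k^6M^2/\gamma}{D^2}\leq\frac{\eta^2}2.
\end{equation}
In particular $2k^3/D\leq\eta$. Put $K=1+D^2Mk^2$. None of these numbers depends on $m$. Given $m$, choose
$2<r\leq4$ with $m^{(r-2)/2}\leq1+\eta$, and put
$$
p=\frac r{r-1},\qquad\theta=\frac12-\frac1r,\qquad\Lambda=\lceil M^{1/\theta}\rceil.
$$
Finally let $N\to\infty$. In this proof $o(1)$ refers to that limit.

By Lemma \ref{2L4} and (\ref{2eqb}), for large $N$ there are two families of unitaries $U_1,\dots,U_M$ and
$W_1,\dots,W_M$ with the following properties. Each family satisfies (\ref{2eqa}). All entries of the matrices
\begin{equation}\label{3eqe}
U_sU_t^*,\ W_sW_t^*\ \ (s\neq t),\qquad U_sW_t^\top,\ W_sU_t^\top\ \ (\text{all }s,t)
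\end{equation}
have modulus at most $n^{-1/3}$. By the Riesz--Thorin theorem, the matrices (\ref{3eqe}) then have norm $o(1)$ from
$\ell_p^n$ to $\ell_r^n$. Moreover, the fourth moment estimate gives, for every unitary $U$,
\begin{equation}\label{3eqf}
\Ex\|U\xi\|_r^2\leq\sqrt3\,n^{-2\theta}=o(1).
\end{equation}

Let $Z=\ell_2^M(\ell_p^N(E))$, and put $Wz=D\sum_sW_s^\top z_s$ for $z=(z_s)\in Z$. Define two spaces $F_-$ and $F$
on $\C^n$ by
$$
\|h\|_{F_-}^2=|h|^2+D^2\sum_{s=1}^M\|U_sh\|_{r,E}^2,\qquad
\|x\|_F^2=\min_{x=h+Wz}\big(\|h\|_{F_-}^2+\|z\|_Z^2\big).
$$
Since $p<2<r$, we have $K^{-1/2}|x|\leq\|x\|_F\leq K^{1/2}|x|$. This is (2). The space $F$ is a quotient of a subspace
of $\ell_2^n\oplus_2\ell_2^M(\ell_r^N(E))\oplus_2Z$, and $2-p\leq r-2$. So Lemma \ref{2L1} gives
$\Psi(F)\leq(1+\eta)\Psi(E)$ for all tests of length at most $m$.

{\em Step 2: the copies of $E$.} Let $\iota_j$ and $\pi_j$ be the coordinate embeddings and projections of
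$(\C^k)^N$. For $\alpha=(t,j)$ put
$$
u_\alpha=D^{-1}U_t^*\iota_j,\qquad v_\alpha=D\pi_jU_t.
$$
Then $v_\alpha u_\alpha=I$. The estimates for (\ref{3eqe}) give
\begin{gather*}
\|u_\alpha e\|_F^2\leq\|u_\alpha e\|_{F_-}^2\leq(kD^{-2}+1+o(1))\|e\|_E^2,\\
\|v_\alpha(h+Wz)\|_E\leq\|h\|_{F_-}+o(1)\|z\|_Z.
\end{gather*}
So $\|u_\alpha\|$ and $\|v_\alpha\|$ are at most $1+\eta$ for large $N$. By (\ref{3eqf}),
$\|\xi\|_{L_2(F)}\leq\|\xi\|_{L_2(F_-)}=1+o(1)$.

The squared norm of an operator on $E$ is at most $k$ times the sum of the squared norms of its values on the basis.
Hence, if $e_1,\dots,e_n$ is the standard basis of $\C^n$, every operator $\Theta$ on $\C^n$ satisfies
\begin{equation}\label{3eqg}
[\Theta]^2\leq\frac{k^2}{D^2Mn}\sum_{t=1}^M\sum_{b=1}^n\|\Theta U_t^*e_b\|^2.
\end{equation}
Together with (\ref{3eqa}), this gives $\Phi(\C)\leq k/D\leq\eta$.

Next let $y=(y_i)\in L_2(\ell_p^n)$. The $i$th row of $\hat yU_t^*$ has length $|\hat y_i|$. Since $4/3\leq p<2$,
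Minkowski's inequality and (\ref{3eqa}) yield
$$
\sum_b\|\hat yU_t^*e_b\|_p^2\leq\Big(\sum_i|\hat y_i|^p\Big)^{2/p}\leq\sqrt3\,n\,(\Ex\|y\|_p^p)^{2/p}
\leq\sqrt3\,n\|y\|^2.
$$
Thus $\Phi(\ell_p^n)\leq2k/D$ by (\ref{3eqg}). By Lemma \ref{2L1},
\begin{equation}\label{3eqh}
\Phi(Z)\leq2k^3/D\leq\eta.
\end{equation}

{\em Step 3: the main estimate.} We claim that
\begin{equation}\label{3eqi}
[\hat h]_{F_-}\leq\eta\|h\|\quad\text{if }h\in L_2(F_-)\text{ and }\tau(h)=0.
\end{equation}
Assume $\|h\|=1$, and put $\Theta=\hat h$ and $\Theta_{st}=U_s\Theta U_t^*$. Then $\Theta$ has trace zero, and
$\|\Theta\|_{\HS}^2\leq n$ by (\ref{3eqa}). By (\ref{3eqg}),
\begin{equation}\label{3eqj}
[\Theta]_{F_-}^2\leq\frac{k^2}{D^2}+\frac{k^4}{Mn}\sum_{s,t,b}\|\Theta_{st}e_b\|_r^2.
\end{equation}

In each column $x$ of $\Theta_{st}$, mark $\Lambda$ entries of largest modulus. The other entries have modulus at most
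$\Lambda^{-1/2}|x|$, so their $\ell_r$--norm is at most $\Lambda^{-\theta}|x|$. Let $Q_{st}$ be the coordinate
projection onto the rows that contain more than $\gamma n$ marked entries. Its rank is at most $\Lambda/\gamma$. Let
$\Sigma_{st}$ be the set of marked positions in the remaining rows. As $r\geq2$,
$$
\sum_b\|\Theta_{st}e_b\|_r^2\leq\sum_{(i,j)\in\Sigma_{st}}|(\Theta_{st})_{ij}|^2+\Lambda^{-2\theta}n
+\|Q_{st}U_s\Theta\|_{\HS}^2.
$$

Now sum over $s$ and $t$. The first terms contribute at most $16n$, by (\ref{2eqa}). The second terms contribute at
most $M^2\Lambda^{-2\theta}n\leq n$. For the third terms, (\ref{3eqa}) and H\"older's inequality give
$$
\|Q_{st}U_s\Theta\|_{\HS}^2\leq n\,\Ex|Q_{st}U_sh|^2\leq n(\Lambda/\gamma)^{2\theta}\,\Ex\|U_sh\|_r^2.
$$
Here $(\Lambda/\gamma)^{2\theta}\leq2M^2/\gamma$ and $\sum_s\Ex\|U_sh\|_r^2\leq k^2D^{-2}$. Substituting in
(\ref{3eqj}) and using (\ref{3eqd}), we obtain
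$$
[\Theta]_{F_-}^2\leq\frac{k^2}{D^2}+\frac{17k^4}M+\frac{2k^6M^2}{\gamma D^2}\leq\eta^2.
$$

{\em Step 4: proof of {\rm(\ref{3eqc})}.} Let $y\in L_2(F)$ have norm $1$. Write $y=h+Wz$, where $h\in L_2(F_-)$,
$z\in L_2(Z)$ and $\|h\|^2+\|z\|^2=1$. Put $h_0=h-\tau(h)\xi$. Since $|\tau(h)|\leq1$, we have $\|h_0\|\leq3$ for
large $N$. Also $\tau(h_0)=0$ and
$$
\hat y-\tau(y)I=\hat h_0+W\hat z-\tau(Wz)I.
$$
By (\ref{3eqf}), $\tau(Wz)=D\sum_s\Ex\langle W_s\xi,z_s\rangle=o(1)$, uniformly in $y$. The identity map $F_-\to F$ and
the operator $W\colon Z\to F$ are contractions. So (\ref{3eqh}) and (\ref{3eqi}) give
$[\hat y-\tau(y)I]_F\leq4\eta+o(1)$.

{\em Step 5: the dual.} Let $\tilde F$ be built in the same way from $E^*$, with the two families of unitaries
interchanged. Steps 1--4 apply to $\tilde F$. Dualizing the definitions of $F_-$ and $F$ gives
$$
\|f\|_{F^*}^2=\min\Big(|h|^2+\sum_s\|z_s\|_{p,E^*}^2+D^2\sum_s\|W_sf\|_{r,E^*}^2\Big),
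$$
where the minimum is over all decompositions $f=h+D\sum_tU_t^\top z_t$. The formula for $\|f\|_{\tilde F}^2$ is the
same, with $W_sh$ in place of $W_sf$. Since $W_s(f-h)=D\sum_tW_sU_t^\top z_t$, the estimates for (\ref{3eqe}) show that
the two norms are $(1+o(1))$--equivalent. As $4\eta<\eps$, assertions (1) and (3) hold for both $F$ and $F^*$ when $N$
is large.
\end{proof}

For $F$ as in Lemma \ref{3L1} we have $|\tau(y)|\leq(1+\eps)\|y\|$ on $L_2(F)$. So (\ref{3eqb}), (\ref{3eqc}), the
choice $y=\xi$ and Lemma \ref{2L1} give
\begin{equation}\label{3eqk}
\tfrac14\leq\Phi(F)\leq1+4\eps,\qquad \Phi(Z)\leq\eps\,d(Z)\ \text{ for each finite--dimensional }Z.
\end{equation}
The same holds for $F^*$ and its test, which we denote by $\Phi'$.

Let $\G(X)$ be the class of finite $\ell_2$--sums of finite--dimensional subspaces and quotients of $X$. If $X$ is
reflexive, then $\G(X^*)$ consists of the duals of the members of $\G(X)$.

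\begin{lemma}\label{3L2}
There are finite--dimensional spaces $E_\nu$, $F_\nu$ and numbers $\eps_\nu\to0$ such that
$\X=(\sum_{\nu\geq0}F_\nu)_2$ has the following properties.
\begin{enumerate}
\item[$(1)$] For $\nu\geq1$, the spaces $F_\nu$ and $F_\nu^*$ are $\eps_\nu$--saturated by $E_\nu$ and $E_\nu^*$. The
corresponding tests satisfy $\Phi_\nu(\X)\leq1+o(1)$ and $\Phi'_\nu(\X^*)\leq1+o(1)$ as $\nu\to\infty$.
\item[$(2)$] Each $G\in\G(\X)$ factors through $E_\nu$ with constant $1+o(1)$ as $\nu\to\infty$.
\item[$(3)$] All subspaces of $\X$ and of $\X^*$ have the approximation property.
\item[$(4)$] $\X$ is not isomorphic to a Hilbert space.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $\sigma_l$ from Lemma \ref{2L2}. Choose $c_\nu>1$ with $\prod_{\nu\geq1}c_\nu\leq\sigma_1$, and put
$q_\nu=\prod_{i>\nu}c_i$. Let $F_0=\C$. We construct $X_\nu=F_0\oplus_2\cdots\oplus_2F_\nu$ inductively so that
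\begin{equation}\label{3eql}
H_l(X_\nu)\leq\sigma_l/q_\nu\quad\text{for all }l.
\end{equation}
This is true for $\nu=0$.

Given $X_{\nu-1}$, let $E_\nu$ be a finite $\ell_2$--sum of subspaces and quotients of $X_{\nu-1}$. By compactness we
may choose it so that each nonzero subspace or quotient of $X_{\nu-1}$ is $(1+1/\nu)$--isomorphic to at least $\nu$ of
the summands. Choose $0<\eps_\nu<1$ with $1+4\eps_\nu\leq c_\nu$ and $\eps_\nu d(X_{\nu-1})\leq1$. Let $K$ be the
constant of Lemma \ref{3L1} for $E_\nu$ and $\eps_\nu$. Choose $m$ larger than the lengths of all $\Phi_i$, $\Phi'_i$
with $i<\nu$, and so large that $\sigma_m\geq Kq_0$. Let $F_\nu$ be the space given by Lemma \ref{3L1}.

By Lemma \ref{2L1}, all tests of length at most $m$ satisfy
\begin{equation}\label{3eqm}
\Psi(X_\nu)\leq c_\nu\Psi(X_{\nu-1}),\qquad\Psi(X_\nu^*)\leq c_\nu\Psi(X_{\nu-1}^*).
\end{equation}
This proves (\ref{3eql}) for $l\leq m$. For $l>m$ it follows from $H_l(F_\nu)\leq K$. The construction is complete, and
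Lemma \ref{2L2} gives (3).

By (\ref{3eqk}), $\Phi_\nu(X_\nu)\leq c_\nu$. Applying (\ref{3eqm}) at all later steps gives
$\Phi_\nu(\X)\leq q_{\nu-1}$, which tends to $1$. The same argument applies to $\Phi'_\nu(\X^*)$, so (1) holds. Also by
(\ref{3eqk}), $d(F_\nu)\geq1/(4\eps_\nu)$, which gives (4). Finally, a finite--dimensional subspace of $\X$ is
$(1+o(1))$--isomorphic to its projection on $X_{\nu-1}$. The same argument in $\X^*$ deals with quotients. So (2)
follows from the choice of $E_\nu$.
\end{proof}

Properties (1)--(3) remain true when $\X$, $E_\nu$, $F_\nu$ are replaced by their duals. We use nothing else about the
construction, so all that follows applies to $\X^*$ as well.

Put $C=1+\sqrt2$ and let $\rho\geq1$. We say that a subspace $T\subset\X$ {\em $\rho$--carries} a Banach space $G$ if,
for every $\eta>0$, there are $u\in B(G,T)$ and $v\in B(\X,G)$ with
\begin{equation}\label{3eqn}
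vu=I_G,\qquad\|u\|\leq1,\qquad\|v|_T\|\leq\rho+\eta,\qquad\|v\|\leq C+\eta.
\end{equation}
We call $T$ {\em $\rho$--rich} if it $\rho$--carries every member of $\G(\X)$. By Lemma \ref{3L2} (2), $T$ is
$\rho$--rich as soon as there are, for infinitely many $\nu$, operators $u\in B(E_\nu,T)$ and $v\in B(\X,E_\nu)$ with
\begin{equation}\label{3eqo}
\|vu-I\|=o(1),\qquad\|u\|\|v|_T\|\leq\rho+o(1),\qquad\|u\|\|v\|\leq C+o(1).
\end{equation}

\begin{lemma}\label{3L3}
For every subspace $T\subset\X$, either $T$ is $1$--rich in $\X$ or $T^\perp$ is $1$--rich in $\X^*$.
\end{lemma}
\begin{proof}
{\em Step 1.} Suppose that, for infinitely many $\nu$, we have uniformly bounded operators $w\in B(\X,F_\nu)$ for which
$$
\beta=\|(w|_T)^*\xi\|_{L_2(T^*)}
$$
is bounded away from $0$. This number is the norm of the functional $y\mapsto\tau(wy)$ on $L_2(T)$. So there is
$y\in L_2(T)$ with $\tau(wy)=1$ and $\|y\|=1/\beta$. By Lemma \ref{3L2} (1) and (\ref{3eqc}),
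$$
[\hat y]_T\leq(1+o(1))/\beta,\qquad[w\hat y-I]_{F_\nu}\leq\eps_\nu\|w\|/\beta.
$$
Hence the average over $\alpha$ of $\beta^2\|\hat yu_\alpha\|^2+\eps_\nu^{-1}\|w\hat yu_\alpha-u_\alpha\|^2$ is at most
$1+o(1)$. Choose $\alpha$ at which this quantity does not exceed its average. Put $u=\hat yu_\alpha\in B(E_\nu,T)$ and
$v=v_\alpha w$. Then $\|vu-I\|=o(1)$ and
\begin{equation}\label{3eqp}
\|u\|\|v|_T\|\leq(1+o(1))\frac{\|w|_T\|}\beta,\qquad\|u\|\|v\|\leq(1+o(1))\frac{\|w\|}\beta.
\end{equation}

{\em Step 2: $T$ or $T^\perp$ is $C$--rich.} Let $w$ be the coordinate projection onto $F_\nu$, with its number
$\beta$. Let $\beta'$ be the corresponding number for $T^\perp$ and the coordinate projection onto $F_\nu^*$. Since
$(T^\perp)^*=\X/T$, the number $\beta'$ is the distance from $\xi\in L_2(F_\nu)$ to $L_2(T)$. Write $\xi=y+z$ with
$y\in L_2(T)$ and $\|z\|=\beta'$. Then
$$
1=\tau(wy)+\tau(wz)\leq\beta(1+\eps_\nu+\beta')+(1+\eps_\nu)\beta'.
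$$
So $\max\{\beta,\beta'\}\geq\sqrt2-1-o(1)=1/C-o(1)$. One of the two numbers attains the maximum for infinitely many
$\nu$. Step 1, in $\X$ or in $\X^*$, then gives (\ref{3eqo}) with $\rho=C$.

{\em Step 3: a $\rho$--rich subspace $T$ is $\sqrt\rho$--rich.} Since $F_\nu\in\G(\X)$, there are $u_0\in B(F_\nu,T)$ and
$w\in B(\X,F_\nu)$ with
$$
wu_0=I,\qquad\|u_0\|\leq1,\qquad\|w|_T\|\leq\rho+o(1),\qquad\|w\|\leq C+o(1).
$$
Define $\beta$ from this $w$. If $\beta\geq\sqrt\rho$ for infinitely many $\nu$, then (\ref{3eqp}) gives
(\ref{3eqo}) with $\sqrt\rho$ in place of $\rho$.

Otherwise $\beta<\sqrt\rho$ for all large $\nu$. Let $u'_\alpha\colon E_\nu^*\to F_\nu^*$ and
$v'_\alpha\colon F_\nu^*\to E_\nu^*$ be the operators in the saturation of $F_\nu^*$. The function
$z=(w|_T)^*\xi\in L_2(T^*)$ has norm $\beta$, and $\hat z=(w|_T)^*$. As $T^*$ is a quotient of $\X^*$, we have
$\Phi'_\nu(T^*)\leq1+o(1)$. So some $\alpha$ satisfies $\|(w|_T)^*u'_\alpha\|\leq(1+o(1))\sqrt\rho$. The operators
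$u=u_0(v'_\alpha)^*$ and $v=(u'_\alpha)^*w$ now satisfy $vu=I$ and (\ref{3eqo}) with $\sqrt\rho$ in place of $\rho$.

By Steps 2 and 3, one of $T$ and $T^\perp$ is $C^{1/2^j}$--rich for all $j$. It is therefore $1$--rich.
\end{proof}

\begin{lemma}\label{3L4}
If $T\subset\X$ is $1$--rich and $G_1,G_2,\ldots\in\G(\X)$, then $T$ $1$--carries $(\sum G_i)_2$.
\end{lemma}
\begin{proof}
Fix $\eta>0$ and $G\in\G(\X)$, and let $P_\nu$ be the projection onto $X_\nu$. We first show that the operators in
(\ref{3eqn}), with $\rho=1$, can be chosen so that $P_\nu u=0$ and $vP_\nu=0$. Take $\bar u$, $\bar v$ as in
(\ref{3eqn}) for $\ell_2^j(G)$. For a unit vector $\zeta\in\ell_2^j$ put
$$
ug=\bar u\big((\zeta_ig)_i\big),\qquad vx=\sum_i\bar\zeta_i(\bar vx)_i.
$$
These satisfy (\ref{3eqn}) for $G$. The two extra conditions restrict $\zeta$ to a subspace of codimension at most
$2\dim G\dim X_\nu$, which is nonzero for large $j$. Call the resulting operators $u_\nu$, $v_\nu$. Then $u_\nu g\to0$
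weakly for each $g$, and $v_\nu x\to0$ for each $x$.

Suppose that $G'$ is finite--dimensional, $U\in B(G',T)$ and $V\in B(\X,G')$. For the space $G'\oplus_2G$ define
$U_\nu(g',g)=Ug'+u_\nu g$ and $V_\nu x=(Vx,v_\nu x)$. Then
\begin{align*}
\limsup\|U_\nu\|&\leq\max\{\|U\|,1\},&\limsup\|V_\nu|_T\|&\leq\max\{\|V|_T\|,1+\eta\},\\
\limsup\|V_\nu U_\nu-I\|&\leq\|VU-I\|,&\limsup\|V_\nu\|&\leq\max\{\|V\|,C+\eta\}.
\end{align*}
To see this, recall that $\|x+x_\nu\|^2-\|x_\nu\|^2\to\|x\|^2$ whenever $x_\nu\to0$ weakly in $\X$. This gives the bound
for $U_\nu$. If unit vectors $x_\nu$, in $T$ or in $\X$, converge weakly to $x$ along a subsequence, then along it
$$
\|V_\nu x_\nu\|^2=\|Vx\|^2+\|v_\nu(x_\nu-x)\|^2+o(1),\qquad\|x\|^2+\|x_\nu-x\|^2\to1.
$$
This gives the two bounds for $V_\nu$. The remaining bound holds because $Vu_\nu\to0$ and $v_\nu U\to0$ in norm.

We may thus add $G_1,G_2,\ldots$ one at a time while keeping the strict inequalities
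$$
\|U\|<1+\eta,\quad\|V|_T\|<1+2\eta,\quad\|V\|<C+2\eta,\quad\|VU-I\|<\eta.
$$
In the limit we get $U\colon(\sum G_i)_2\to T$ and $V\colon\X\to(\sum G_i)_2$ satisfying the corresponding weak
inequalities. Replace $U$ by $U(VU)^{-1}$ and rescale. Since $\eta$ is arbitrary, the lemma follows.
\end{proof}

These lemmas yield the density theorem.

\begin{theorem}\label{T1}
The separable reflexive space $\X$ is not isomorphic to a Hilbert space. For every subspace $T\subset\X$ and every
$0<\eps<1$ there is an idempotent $P\in B(\X,\X)$ such that
$$
\hat\delta(T,R(P))\leq\eps,\qquad\max\{\|P\|,\|I-P\|\}\leq\frac1\eps+7.
$$
In particular, the complemented subspaces form an open dense subset of the set of all subspaces of $\X$.
\end{theorem}
\begin{proof}
The first assertion is Lemma \ref{3L2} (4). We may assume that $T\neq\{0\}$ and $T\neq\X$.

Suppose first that $T^\perp$ is $1$--rich in $\X^*$. By Lemma \ref{3L2} (3), Lemma \ref{2L3} and duality, $T^*$ factors
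with constants arbitrarily close to $1$ through $\ell_2$--sums of members of $\G(\X^*)$. So $T^\perp$ $1$--carries $T^*$,
by Lemma \ref{3L4}. Fix $\eta>0$ and take adjoints in (\ref{3eqn}). We obtain $a=v^*\in B(T,\X)$ and
$b=u^*\in B(\X,T)$ such that
$$
ba=I_T,\quad b|_T=0,\quad\|b\|\leq1,\quad\|a\|\leq C+\eta,\quad\dist(ax,T)\leq(1+\eta)\|x\|\ \ (x\in T).
$$
Define $t>0$ by
$$
\frac1t=\frac{1+\eta}\eps+C+1+2\eta,
$$
and put $P=t^{-1}b+ab=(I_T+ta)\,t^{-1}b$. Since $t^{-1}b\,(I_T+ta)=I_T$, the operator $P$ is an idempotent onto
$T'=(I_T+ta)T$.

Let $x\in T$ be a unit vector and put $x'=x+tax$. Then $\dist(x',T)\leq t(1+\eta)$ and $\|x'\|\geq1-t(C+\eta)$. Hence
$$
\delta(T',T)\leq\frac{t(1+\eta)}{1-t(C+\eta)}\leq\eps.
$$
For the other direction, write $ax=x_1+z$ with $x_1\in T$ and $\|z\|\leq1+\eta$. Then $\|x_1\|\leq C+1+2\eta$ and
$x=x'-tx_1-tz$. Therefore
$$
\delta(T,T')\leq t(C+1+2\eta)\,\delta(T,T')+t(1+\eta),
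$$
which says that $\delta(T,T')\leq\eps$. Finally,
$$
\|P\|\leq\frac1t+C+\eta=\frac{1+\eta}\eps+3+2\sqrt2+3\eta.
$$
For small $\eta$ this is less than $1/\eps+6$, and then $\|I-P\|\leq1/\eps+7$.

By Lemma \ref{3L3}, the only other case is that $T$ is $1$--rich. The argument above then applies to the subspace
$T^\perp$ of $\X^*$. It gives an idempotent $P_1$ on $\X^*$ with $\hat\delta(T^\perp,R(P_1))\leq\eps$ and
$\max\{\|P_1\|,\|I-P_1\|\}\leq1/\eps+7$. Put $P=I-P_1^*$. Then $R(P)^\perp=R(P_1)$, so $\hat\delta(T,R(P))\leq\eps$ by
Proposition \ref{2P1} (1). Openness follows from Proposition \ref{2P1} (2).
\end{proof}

It remains to translate this into a statement about $A_{T,S}^{(2)}$ and to show that the bound is of the right size.

\begin{theorem}\label{T2}
Let $Y$ be a Banach space and let $0<\eps<1$.
\begin{enumerate}
\item[$(1)$] Let $A\in B(\X,Y)$ have a left inverse $B$. For each subspace $T\subset\X$ there are $T'$, $S'$ such that
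$\hat\delta(T,T')\leq\eps$, $A_{T',S'}^{(2)}$ exists and $\|A_{T',S'}^{(2)}\|\leq(1/\eps+7)\|B\|$.
\item[$(2)$] Let $A\in B(Y,\X)$ have a right inverse $B$. For each subspace $S\subset\X$ there are $T'$, $S'$ such that
$\hat\delta(S,S')\leq\eps$, $A_{T',S'}^{(2)}$ exists and $\|A_{T',S'}^{(2)}\|\leq(1/\eps+7)\|B\|$.
\item[$(3)$] The ranges of the outer inverses of $A\in B(\X,Y)$ are dense among the subspaces of $\X$ if and only if
$A$ is left invertible. The kernels of the outer inverses of $A\in B(Y,\X)$ are dense if and only if $A$ is right
invertible.
\item[$(4)$] Let $X$ be any Banach space, let $A\in B(X,Y)$ and let $T\subset X$ be uncomplemented. If
$\hat\delta(T,T')\leq\eps$ and $A_{T',S'}^{(2)}$ exists, then $\|A\|\|A_{T',S'}^{(2)}\|\geq1/\eps-1$.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Take $P$ from Theorem \ref{T1} and put $G=PB$. Then $GAG=G$, and $R(G)=R(P)$ because $B$ is onto. So
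$G=A_{T',S'}^{(2)}$ with $T'=R(P)$ and $S'=N(G)$.

(2) Take $P$ from Theorem \ref{T1} for $S$ and put $G=B(I-P)$. Then $GAG=G$, and $N(G)=R(P)$ because $B$ is injective.
The range of $G$ is closed, since it is the range of the idempotent $GA$.

(3) Sufficiency follows from (1) and (2). The subspaces $\X$ and $\{0\}$ are at gap $1$ from every other subspace. So
density of the ranges gives an outer inverse $G$ that is onto, and then $GA=I$. Likewise, density of the kernels gives
an injective outer inverse $G$, and then $AG=I$.

(4) The operator $P=A_{T',S'}^{(2)}A$ is an idempotent onto $T'$. Since $T$ is uncomplemented, Proposition \ref{2P1} (2)
gives $\eps\geq1/(1+\|P\|)$.
\end{proof}

By \cite{LT}, every Banach space that is not isomorphic to a Hilbert space has an uncomplemented subspace. So by (4),
the bound $\|P\|\leq1/\eps+7$ of Theorem \ref{T1} cannot be improved to $\|P\|<1/\eps-1$ in any such space. For each
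uncomplemented $T\subset\X$ and each $0<\eps<1$, the infimum of the norms of the idempotents whose range is within gap
$\eps$ of $T$ lies between $1/\eps-1$ and $1/\eps+7$.

\end{document}
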